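# For Most Large Underdetermined Matrices and Worst-Case Data the Sparsest Near-Solution Is Hard to Approximate, Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Phi$ be an $n\times m$ matrix with unit columns, drawn from uniform measure, where $m=\lfloor\tau n\rfloor$ and $\tau>1$ is fixed. Every $y\in\mathbb R^n$ is a combination of $n$ columns. Donoho showed that, for most $\Phi$, $\ell_1$-minimization finds a combination of fewer than $\rho n$ columns whenever one exists. We prove that when close to $n$ columns are needed, typical matrices pose a problem that is hard even to approximate. Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, fix $\epsilon\in(0,1)$, and let $1\le s\le n^{1-\epsilon}$. For all but a vanishing fraction of $\Phi$, no polynomial-size algorithm, even one designed for that $\Phi$, does the following: *for every $y$ within distance $1$ of a combination of $n-s$ columns, find a combination of $n-\lceil s^2/n^{1-\epsilon}\rceil$ columns within distance $\exp(n^{1-\epsilon}/s)$.*

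In particular, it is hard to save one coefficient when $n^{1/2-\epsilon}$ can be saved, and hard to approximate the optimal sparsity within an additive $n^{1-\epsilon}$. In the same sense, $\ell_p$-minimization under exact equations is hard for each $0<p<1$. The hard vectors $y$ depend on $\Phi$, and their sparsity is $n-o(n)$. The main tool is a method for planting a prescribed almost-null subspace in a Gaussian matrix at vanishing cost in total variation.

## 1 Introduction

A system of $n$ independent linear equations always has a solution with at most $n$ nonzeros, and Gaussian elimination produces one. The subject of sparse solutions concerns how many of those $n$ coefficients can be saved. Finding the largest saving is NP-hard [20]. It is tempting to discount this fact, since the matrices in the proof are built for the purpose and a typical matrix looks nothing like them.

Donoho [11] justified this attitude when the solution is very sparse. For most $n\times\tau n$ matrices, linear programming finds the sparsest solution for *every* right-hand side admitting a solution with fewer than $\rho(\tau)n$ nonzeros. He also asserted, without proof, that when close to $n$ coefficients are needed, finding the optimum "requires combinatorial optimization."

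We prove a strong form of that assertion for near-solutions, the setting of [11, sec. 9]. We keep the order of quantifiers used there: the matrix is typical and the right-hand side is arbitrary. Suppose $y$ is within distance $1$ of a combination of $k$ columns. For most matrices, the two ends of the range then behave as follows.

- If $k\le\rho n$ with $\rho$ small, then $\ell_1$-minimization followed by truncation finds $k$ columns with a bounded residual [8].
- If $n-n^{1-2\epsilon}\le k<n$, no efficient method can guarantee $k$ columns with residual at most $\exp(n^{\epsilon})$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This is a special case of our main theorem.

### 1.1 Background: Complexity of Sparse Approximation

For specially constructed matrices, strong inapproximability results are known. We mention Amaldi and Kann [2], Foster, Karloff, and Thaler [12], and Price, Silwal, and Zhou [22]. Zhang, Wainwright, and Jordan [23] and Lin, Mirrokni, and Woodruff [19] relate hardness to the conditioning of the matrix. Nonconvex penalties are treated in [9, 16]. In each case the reduction chooses the matrix, so nothing follows for a typical one. The same holds for the analogous results on decoding Reed–Solomon codes near the covering radius [14, 18], where the reduction chooses the evaluation points.

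For random matrices and random data there are lower bounds against particular classes of methods, such as local search [13] and low-degree polynomials [4]. Gupte, Vafa, and Vaikuntanathan [17] obtain hardness from lattice problems, for certain correlated Gaussian designs and for isotropic designs in a regime where the sparse vector is not identifiable. Those results concern a different range of parameters and are complementary to ours. We know of no earlier theorem giving NP-hardness of approximation within large factors for typical matrices.

### 1.2 This Paper's Contributions

We show that most matrices encode an NP-complete problem, with a large gap in both sparsity and residual. The encoding changes only the right-hand side, so unlimited preprocessing of the matrix does not help.

Our results concern sparsity $n-o(n)$ and right-hand sides that depend on $\Phi$. We do not prove hardness at sparsity $\rho n$ for fixed $\rho<1$, nor for $\ell_0$-minimization with residual exactly zero.

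Several ingredients are borrowed. Placing the whole instance in the right-hand side goes back to Bruck and Naor [7]. Transferring properties from a planted model to a random one is a standard method; see [1]. The second-moment formula for spiked Wishart matrices is used by Perry, Wein, Bandeira, and Moitra [21]. Negative spikes serve to hide near-null vectors in [5], and statistically undetectable near-null vectors appear in [6]. What we add is a way to hide a *subspace* of growing dimension, supported on fewer than $n$ columns and with prescribed entries on a prescribed set, together with its use in a worst-case reduction.

Section 2 states the results and reduces them to lemmas, which are proved in Sections 3 through 5. Section 6 draws the algorithmic conclusions. Section 7 treats nonconvex penalties, and Section 8 discusses the limits of the method.

## 2 Overview

Fix $\tau>1$ and put $m=\lfloor\tau n\rfloor$. The columns of $\Phi$ are independent and uniform on $\mathbb S^{n-1}$. Write
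$$\mathrm{err}_k(y)=\min\{\|y-\Phi x\|_2:\|x\|_0\le k\}.$$
After rescaling, the problem of the sparsest near-solution is
$$(\mathrm P_{0,1})\qquad \min\|x\|_0\quad\text{subject to}\quad\|y-\Phi x\|_2\le1 .$$

"With high probability" means with probability tending to $1$. Inequalities are asserted for large $n$, and constants $C$ may depend on $\tau$. Matrix norms are operator norms. Inputs $y$ have dyadic entries with $O(n)$ bits.

**DEFINITION 2.1** A task with input $y$ is *hard for most $\Phi$* if there are sets $\Omega_n$ of matrices, with $P(\Omega_n)\to1$, having the following property. If for some sequence $\Phi_n\in\Omega_n$ the task is solved for all large $n$ by Boolean circuits of polynomial size, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The $n$th circuit may depend on $\Phi_n$ in any way. A polynomial-time algorithm that reads digits of $\Phi$ is a special case. Our main result is the following.

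**THEOREM 2.2** *Fix $\epsilon\in(0,1)$ and let $s=s_n$ be integers with $1\le s\le n^{1-\epsilon}$. The following task is hard for most $\Phi$: given $y$ with $\mathrm{err}_{n-s}(y)\le1$, find $x$ with*
$$\|x\|_0\le n-\lceil s^2/n^{1-\epsilon}\rceil,\qquad \|y-\Phi x\|_2\le\exp(n^{1-\epsilon}/s).$$

**COROLLARY 2.3** *Fix $\epsilon\in(0,\frac12)$. Each of these tasks is hard for most $\Phi$.*

(a) *Given $\mathrm{err}_{n-1}(y)\le1$, find $x$ with at most $n-1$ nonzeros and residual at most $\exp(n^{1-\epsilon})$.*

(b) *Given $\mathrm{err}_{n-s}(y)\le1$ with $s=\lfloor n^{1/2-\epsilon}\rfloor$, find $x$ with at most $n-1$ nonzeros and residual at most $\exp(\sqrt n)$.*

(c) *Find $x$ with at most $\mathrm{val}(\mathrm P_{0,1})+n^{1-\epsilon}$ nonzeros and residual at most $\exp(n^{\epsilon/4})$.*

These statements follow from an unconditional one. Let $\mathcal F$ be a family of triples from $\{1,\dots,q\}$. An *exact cover* is a subfamily that partitions $\{1,\dots,q\}$. Deciding whether one exists is NP-complete [15].

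**THEOREM 2.4** *Let $q=q_n\ge\log n$ and $s=s_n\ge1$ be integers such that*
$$\Lambda:=\frac{n}{s\,q^{45}}\ge1,$$
*and put $s'=\lceil s/\Lambda\rceil$. With high probability there are vectors $y_0$ and $y_f$, one for each triple $f$, whose entries are dyadic with $O(n/s')$ bits, such that the following holds. For every family $\mathcal F$, the vector $y=y_0+\sum_{f\in\mathcal F}y_f$ obeys*
$$\begin{aligned}\mathrm{err}_{n-s}(y)&\le1&&\text{if $\mathcal F$ has an exact cover},\\ \mathrm{err}_{n-s'}(y)&\ge2e^{\Lambda}&&\text{otherwise}.\end{aligned}$$

*Remark 2.5.* The exponent $1-\epsilon$ in Corollary 2.3(c) cannot be raised to $1$, because $n$ nonzeros always suffice.

*Remark 2.6.* Under a stronger complexity assumption, $s$ can be as large as $n/(\log n)^{O(1)}$, with data of only $(\log n)^{O(1)}$ bits per entry. See Theorem 6.1.

### 2.1 Geometric Intuition

If $y=\Phi x^*$, the near-solutions are the vectors $x^*-h$ with $\Phi h$ small. Give $x^*$ very large entries on a set $T$ of slightly fewer than $n$ coordinates. Then every sufficiently sparse near-solution must use all of $T$, and changes on $T$ cost nothing.

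Let $J$ be a further small set of coordinates. Suppose that $\Phi$ almost annihilates a subspace supported on $T\cup J$, whose restriction to $J$ is the range of a matrix $H$ of our choosing. Saving coefficients then amounts to making $x_J^*-Hc$ sparse. This is decoding for the real code $H$, which can be NP-hard.

### 2.2 Analytic Intuition

No fixed $T$ has this property. But there are exponentially many choices of $T$, and we show that one of them works. We do so by planting: we choose the support at random, deform a Gaussian matrix to create the almost-null subspace, and prove that the deformation is statistically invisible.

Two features make this possible. The deformation acts in only a small fraction of the $n$ row directions, which makes the second moment of the likelihood ratio tend to $1$. It also involves the columns in $J$ only through their product with $H$. Their remaining randomness is then available to rule out accidental near-solutions.

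### 2.3 Proof Outline

We derive Theorem 2.4 from the lemmas of the next three sections. Put
$$r=2\binom q3,\qquad D=(r+1)s,\qquad L=\frac n{r^{12}D}.$$
Since $q\le r<q^3$, we have
$$L\ge q^6\Lambda\ge r,\qquad s'L\ge q^6s.\tag{2.1}$$

Section 3, with $K=s$, supplies a matrix $H$ with $r$ columns and at most $3rs$ rows. It also supplies $0/1$ vectors $b=b(\mathcal F)$ that depend affinely on the indicator of $\mathcal F$. Identify the rows with a set $J\subset\{1,\dots,m\}$, so that $|J|\le n/r$, and extend $H$ and $b$ by zero.

Section 4 constructs a random matrix $\Psi$ and a random set $T\subset J^{\mathrm c}$ with $|T|=n-D$. By Lemma 4.1, the law of $\Psi$ is within $o(1)$ in total variation of that of a standard Gaussian matrix. Normalizing the columns of a Gaussian matrix gives $\Phi$ and does not change $\mathrm{err}_k$. The conclusion of Theorem 2.4 is a property of the matrix alone, so it suffices to prove it for $\Psi$.

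Let $R=(n+1)e^{2m/s'}$, and set
$$x^*=R\,1_T+b,\qquad v=\Psi x^*.$$
We use three events.

- $\Omega_n^1$: We have $\|\Psi\|\le C\sqrt n$. For every $c\in\mathbb R^r$ there is an $h$ supported on $T\cup J$ that agrees with $Hc$ on $J$ and obeys $\|\Psi h\|_2\le e^{-L}\|Hc\|_2$.
- $\Omega_n^2$: If $|S|=n-s'$ and $S\not\supseteq T$, then $\mathrm{dist}(\Psi1_T,\mathrm{range}\,\Psi_S)\ge e^{-2m/s'}$.
- $\Omega_n^3$: If $|S|=n-s'$, $S\supseteq T$, and $\mathcal F$ has no exact cover, then $\mathrm{dist}(v,\mathrm{range}\,\Psi_S)\ge e^{-L/4}/(2r)$.

Lemmas 4.2, 5.1, and 5.2 show that each has high probability. Assume that all three occur.

Suppose $\mathcal F$ has an exact cover. Lemma 3.1 gives $c$ with $\|b-Hc\|_0=rs$ and $\|Hc\|_2\le\sqrt n$. Take $h$ from $\Omega_n^1$. Then $x^*-h$ has at most $n-D+rs=n-s$ nonzeros, and so
$$\mathrm{err}_{n-s}(v)\le\sqrt n\,e^{-L}.$$

Suppose there is no exact cover, and let $|S|=n-s'$. We have $\|\Psi b\|_2\le n$. If $S\not\supseteq T$, then $\Omega_n^2$ puts $v$ at distance at least $(n+1)-n=1$ from $\mathrm{range}\,\Psi_S$. Otherwise $\Omega_n^3$ applies. Hence
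$$\mathrm{err}_{n-s'}(v)\ge e^{-L/4}/(2r).$$

By (2.1), for the vector $e^{L/2}v$ these two errors are at most $\frac12$ and at least $2e^\Lambda+1$, respectively. This vector has the form $y_0+\sum_{f\in\mathcal F}y_f$. Round the entries of each summand to $\lceil2\log_2n\rceil$ binary places. The sum moves by at most $rn^{-3/2}<\frac12$, and $\mathrm{err}_k$ is $1$-Lipschitz. Each entry now has $O(L+n/s'+\log n)=O(n/s')$ bits. □

## 3 A Universal System of Equations

Let $c\in\mathbb R^r$ have two coordinates, $c_f$ and $c_f'$, for each triple $f$. Impose the contradictory pairs of equations
$$c_i=0,\qquad c_i=1\qquad(1\le i\le r),\tag{3.1}$$
together with
$$c_f+c_f'=1_{\{f\in\mathcal F\}}\ \text{ for all }f,\qquad\sum_{f\ni j}c_f=1\quad(1\le j\le q).\tag{3.2}$$
Write the whole system as $H_0c=b_0$. It has $5r/2+q\le3r$ equations. The matrix $H_0$ has rank $r$ and does not depend on $\mathcal F$. Given $K\ge1$, let $H$ and $b$ be obtained by repeating every equation $K$ times.

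**LEMMA 3.1** (a) *If $\mathcal F$ has an exact cover, there is a $c$ such that $H_0c$ is a $0/1$ vector and $b_0-H_0c$ has exactly $r$ nonzeros, each equal to $\pm1$.*

(b) *Otherwise, for every $c\in\mathbb R^r$, either some $c_i$ is at distance at least $1/(2r)$ from $\{0,1\}$, or some equation in (3.2) is violated by at least $\frac12$. In either case at least $r+1$ entries of $b_0-H_0c$ have modulus at least $1/(2r)$.*

PROOF: The $0/1$ solutions of (3.2) correspond to exact covers, through $\{f:c_f=1\}$. Such a solution violates exactly one equation of each pair (3.1). This proves (a).

For (b), each pair (3.1) contains an equation violated by at least $\frac12$. If some $c_i$ is at distance at least $1/(2r)$ from $\{0,1\}$, both equations of its pair count. If not, round $c$ to a $0/1$ vector. The rounded vector violates an equation of (3.2) by at least $1$, and rounding changed the left side by at most $r\cdot1/(2r)=\frac12$. □

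## 4 Planting an Almost-Null Subspace

In this section $H$ is any $m\times r$ matrix of rank $r$ whose nonzero rows lie in a set $J$. We assume only that
$$r\text{ is even},\qquad \log n\le r\le D,\qquad L:=\frac n{r^{12}D}\ge r,\qquad|J|\le n/r.\tag{4.1}$$

### 4.1 The Construction

Put $t=\lfloor n/r^5\rfloor$ and $\eta=e^{-rL}$. Fix $T_0\subset J^{\mathrm c}$ with $|T_0|=n-D-t$. The remaining indices form a pool $\mathcal P=(J\cup T_0)^{\mathrm c}$ of size $M\ge(\tau-1)n/2$.

Choose $T_1\subset\mathcal P$ uniformly among the sets of size $t$, and put $T=T_0\cup T_1$. Let $X$ be uniform among the $m\times r$ matrices with orthonormal columns supported on $T_1$. Independently, let $G$ be an $n\times m$ matrix of i.i.d. $N(0,1)$ entries.

Let the columns of $U$ be an orthonormal basis of $\mathrm{range}\,H$. Let $E$ have as its columns the coordinate vectors indexed by $T_0$, followed by the columns of $U$. Then $E^{\mathsf T}E=I$ and $X^{\mathsf T}E=0$. The matrix $A=GE$ is standard Gaussian. Let $\Pi$ be the orthogonal projector onto $(\mathrm{range}\,A)^\perp$. Its rank is
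$$\nu=t+D-r\in[t,2t].$$
Define
$$\Psi=G-(1-\eta)\,\Pi GXX^{\mathsf T},\qquad\Psi^0=G-\Pi GXX^{\mathsf T}.\tag{4.2}$$

**LEMMA 4.1** (Invisibility) *The total variation distance between the laws of $\Psi$ and $G$ tends to $0$.*

**LEMMA 4.2** (Almost-null subspace) *With high probability the following hold.*

(a) *All $n$ singular values of $\Psi$ and $\Psi^0$ lie in $[\sqrt n/C,C\sqrt n]$, and $\|\Psi-\Psi^0\|\le C\eta\sqrt n$.*

(b) *There is an $m\times r$ matrix $B$, zero outside the rows $T\cup J$ and equal to $U$ on the rows $J$, whose rows have norm at most $r^4$, such that $\Psi^0B=0$ and $\|\Psi B\|\le e^{-L}$.*

(c) *Every $h\in\ker\Psi^0$ can be written $h=B\alpha+g$ with $Gg=0$.*

To obtain $\Omega^1_n$, write $Hc=U\alpha$ and take $h=B\alpha$.

### 4.2 Proof of Invisibility

We first need a moment bound.

**LEMMA 4.3** *Let $Z$ be the top $r\times r$ block of a uniform $t\times r$ matrix with orthonormal columns, and let $t_0=t-2r+1$. For $0\le u<t_0$,*
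$$\mathbb E\det(I-Z^{\mathsf T}Z)^{-u/2}\le(1-u/t_0)^{-r^2/2}.$$

PROOF: The determinant is Wilks's statistic. It is distributed as a product of $r$ independent $\mathrm{Beta}(\alpha_i,r/2)$ variables, where $2\alpha_i=t-r-i+1\ge t_0$ [3, sec. 8.4]. Since $r$ is even, the $(-u/2)$th moment of the $i$th factor is
$$\prod_{l=0}^{r/2-1}\frac{\alpha_i+l}{\alpha_i+l-u/2}\le(1-u/t_0)^{-r/2}.\qquad\square$$

We now prove Lemma 4.1. Condition on the columns of $G$ outside $\mathcal P$, which determine $\Pi$, and on $(I-\Pi)G_{\mathcal P}$. The deformation (4.2) changes neither. In an orthonormal basis of $\mathrm{range}\,\Pi$, the matrix $\Pi G_{\mathcal P}$ is a standard Gaussian $\nu\times M$ matrix. Given $X$, the corresponding rows of $\Pi\Psi_{\mathcal P}$ are i.i.d. $N(0,I-\beta XX^{\mathsf T})$, where $\beta=1-\eta^2$ and $X$ is restricted to $\mathcal P$.

Let $\mathcal L$ be the likelihood ratio of this mixture over $X$ with respect to the standard Gaussian law. Since $\mathbb E\mathcal L=1$, it suffices to show that $\mathbb E\mathcal L^2\le1+o(1)$.

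For centered Gaussian densities with covariances $0\prec\Sigma,\Sigma'\preceq I$, direct integration gives
$$\int \frac{p_\Sigma\, p_{\Sigma'}}{p_I}=\det\bigl(I-(I-\Sigma)(I-\Sigma')\bigr)^{-1/2}.$$
Hence, with $(T_1',X')$ an independent copy of $(T_1,X)$,
$$\mathbb E\mathcal L^2=\mathbb E\det(I-\beta^2Q^{\mathsf T}Q)^{-\nu/2},\qquad Q=X^{\mathsf T}X'.\tag{4.3}$$

Condition on $T_1$, $X$, and $T_1'$. Let $a\le1$ be the squared norm of the submatrix of $X$ formed by the rows $T_1'$. The polar decomposition of that submatrix and the rotation invariance of $X'$ show that
$$Q^{\mathsf T}Q\preceq a\,Z^{\mathsf T}Z,$$
where $Z$ has, conditionally, the law in Lemma 4.3.

*Small overlap.* Suppose $a\le r^{-3}$. We have $1-ax\ge(1-x)^a$ on $[0,1]$. Lemma 4.3 with $u=a\nu\le2t/r^3$ therefore bounds the conditional expectation in (4.3) by $1+O(1/r)$.

*Arbitrary overlap.* The determinant in (4.3) is at least $\det(I-Z^{\mathsf T}Z)$. It is also at least $(1-\beta^2)^r\ge\eta^{2r}$. Split $\nu=(t-2r)+(D+r)$, and use the first bound for the first part of the exponent and the second bound for the rest. By Lemma 4.3 with $u=t_0-1$, the conditional expectation is at most
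$$t_0^{\,r^2/2}\,\eta^{-2rD}\le\exp(r^3+2n/r^{10})\le\exp(3n/r^{10}).\tag{4.4}$$

*Probability of a large overlap.* Put $j_0=t/(8r^4)$. The hypergeometric tail bound gives
$$P\{|T_1\cap T_1'|\ge j_0\}\le\Bigl(\frac{e\,t^2}{Mj_0}\Bigr)^{j_0}\le e^{-j_0},$$
because $tr^4/M=O(1/r)$.

Now fix an intersection of size $j<j_0$. If $a>r^{-3}$, some column of $X$ has squared mass greater than $r^{-4}$ on it. That mass has the law of $\sum_{i\le j}\xi_i^2/\sum_{i\le t}\xi_i^2$, with $\xi_i$ i.i.d. $N(0,1)$. It can exceed $r^{-4}$ only if the denominator is below $t/2$ or the numerator is above $4j_0$. These events have probabilities at most $e^{-t/16}$ and $2^{j/2}e^{-j_0}$. Therefore
$$P\{a>r^{-3}\}\le(2r+1)e^{-j_0/2}\le\exp\bigl(-n/(20r^9)\bigr).$$

Combining this with (4.4) and using $r\to\infty$,
$$\mathbb E\mathcal L^2\le1+O(1/r)+\exp\Bigl(\frac{3n}{r^{10}}-\frac n{20r^9}\Bigr)=1+o(1).\qquad\square$$

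### 4.3 Proof of Lemma 4.2

The singular values of $G$ lie between $\sqrt m-\sqrt n-u$ and $\sqrt m+\sqrt n+u$, except with probability $2e^{-u^2/2}$ [10]. Lemma 4.1 transfers these bounds to $\Psi$. Since $\|\Psi-\Psi^0\|\le\eta\|G\|$, part (a) follows.

Let $\Theta=A^+GX$, and let $Y$ consist of its last $r$ rows. As $X^{\mathsf T}E=0$,
$$\Psi^0X=(I-\Pi)GX=A\Theta=\Psi^0E\Theta.$$
Define
$$B=(E\Theta-X)Y^{-1}.$$
Then $\Psi^0B=0$. Also $B$ vanishes outside $T\cup J$ and equals $U$ on $J$.

We next bound its rows. The matrix $GX$ is standard Gaussian and independent of $A$. Given $A$, the columns of $\Theta$ are thus i.i.d. $N(0,(A^{\mathsf T}A)^{-1})$. Each diagonal entry of $(A^{\mathsf T}A)^{-1}$ is the reciprocal of a $\chi^2_{\nu+1}$ variable. Hence, with high probability, every entry of $\Theta$ has modulus at most $C\sqrt{\log n/t}$. The same holds for $X$.

Write $Y=\Sigma^{1/2}Y'$, where $\Sigma$ is the trailing $r\times r$ block of $(A^{\mathsf T}A)^{-1}$ and $Y'$ is standard Gaussian. The matrix $\Sigma^{-1}$ is Wishart with $\nu+r$ degrees of freedom, so $\|\Sigma^{-1}\|\le Ct$ with high probability. Except with probability $1/r$, each column of $Y'$ is at distance at least $r^{-2}$ from the span of the others, and then $\|Y'^{-1}\|\le r^{5/2}$. So $\|Y^{-1}\|\le Cr^{5/2}\sqrt t$.

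The rows of $B$ in $T$ therefore have norm at most $Cr^3\sqrt{\log n}\le r^4$, and those in $J$ have norm at most $1$. Finally,
$$\|\Psi B\|=\|(\Psi-\Psi^0)B\|\le n^2\eta\le e^{2r-rL}\le e^{-L}.$$
This proves (b).

For (c), put $\alpha=-YX^{\mathsf T}h$ and $g=h-B\alpha$. Then $X^{\mathsf T}g=0$, so $Gg=\Psi^0g=0$. □

## 5 Excluding Other Supports

We return to the notation of Section 2.3. Both lemmas below use one elementary bound. If $V\subset\mathbb R^n$ is a subspace of codimension at least $s'$, $w$ is fixed, and $\xi\sim N(0,\sigma^2I_n)$, then
$$P\{\mathrm{dist}(w+\xi,V)\le\delta\sigma\}\le\delta^{s'}.\tag{5.1}$$
Indeed, each of $s'$ independent coordinates normal to $V$ must fall in an interval of length $2\delta\sigma$.

**LEMMA 5.1** $P(\Omega_n^2)\to1$.

PROOF: Consider first the standard Gaussian matrix $G$. Fix sets $S$ and $T'$ with $|S|=n-s'$, and an index $i\in T'\setminus S$. Condition on all columns except the $i$th. By (5.1),
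$$P\{\mathrm{dist}(G1_{T'},\mathrm{range}\,G_S)\le e^{-2m/s'}\}\le e^{-2m}.$$
There are at most $4^m$ pairs $(S,T')$, and $4<e^2$. So with high probability the distance bound holds for all pairs. By Lemma 4.1 the same is true of $\Psi$, and we take $T'=T$. □

**LEMMA 5.2** $P(\Omega_n^3)\to1$.

PROOF: Condition on $(T_1,X)$. Fix a family $\mathcal F$ with no exact cover and a set $S\supseteq T$ of size $n-s'$. Let $V\subset\mathbb R^J$ be the span of $\mathrm{range}\,H$ and the coordinate vectors indexed by $S\cap J$. Let $b^\perp$ be the component of $b$ orthogonal to $V$.

By Lemma 3.1(b), every vector $b-Hc$ has at least $(r+1)s=D$ entries of modulus at least $1/(2r)$. Since $|S\cap J|\le D-s'<D$, one of them lies outside $S$. Hence $\|b^\perp\|_2\ge1/(2r)$.

Now condition on the restriction of $G$ to the orthogonal complement of $b^\perp$. That complement contains $V$ and every coordinate vector outside $J$. The conditioning therefore fixes $\Pi$, $\Psi_S$, and $\Psi(x^*-b^\perp)$. Meanwhile $\Psi b^\perp=Gb^\perp$ is still $N(0,\|b^\perp\|_2^2I_n)$. By (5.1),
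$$P\{\mathrm{dist}(v,\mathrm{range}\,\Psi_S)<e^{-L/4}/(2r)\}\le e^{-s'L/4}.$$

The number of pairs $(S,\mathcal F)$ is at most $m^D2^r\le\exp(3q^4s)$, while $s'L\ge q^6s$ by (2.1). A union bound finishes the proof. □

The proof of Theorem 2.4 is now complete.

## 6 Consequences for Algorithms

### 6.1 Proof of Theorem 2.2 and Corollary 2.3

Let $q$ be the largest multiple of $3$ not exceeding $n^{\epsilon/45}$. Then
$$\Lambda\ge n^{1-\epsilon}/s\ge1,\qquad s'\le\lceil s^2/n^{1-\epsilon}\rceil.$$
Let $\Omega_n$ be the set of matrices obeying the conclusion of Theorem 2.4. Suppose that polynomial-size circuits solve the task for a sequence $\Phi_n\in\Omega_n$.

We build a circuit for exact cover on $q$ points. It stores $y_0$, the vectors $y_f$, and polynomially many digits of $\Phi_n$. Given $\mathcal F$, it forms $y$ and runs the assumed circuit to obtain $x$. It computes $\|y-\Phi_nx\|_2$ to within $\frac12$, which is possible because $x$ has polynomially many bits. It accepts if $\|x\|_0\le n-s'$ and the computed residual is at most $\lceil e^\Lambda\rceil+\frac12$.

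By Theorem 2.4 it accepts exactly when $\mathcal F$ has an exact cover. Its size is polynomial in $q$, and every large multiple of $3$ occurs as a value of $q$. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Parts (a) and (b) of the corollary are the cases $s=1$ and $s=\lfloor n^{1/2-\epsilon}\rfloor$. For (c), apply the theorem with $\epsilon/4$ in place of $\epsilon$ and $s=\lfloor n^{1-\epsilon/2}\rfloor$. Then $n^{1-\epsilon/4}/s\ge n^{\epsilon/4}$ and $\lceil s^2/n^{1-\epsilon/4}\rceil\le s-n^{1-\epsilon}$. □

### 6.2 Nearly Proportional Savings

**THEOREM 6.1** *Suppose that, for some $\gamma\in(0,1)$ and all large multiples $q$ of $3$, exact cover on $q$ points requires circuits of size $\exp(q^\gamma)$. Then there are integers $s\ge n/(\log n)^{O(1)}$ and sets $\Omega_n$ with $P(\Omega_n)\to1$ such that, for every sequence $\Phi_n\in\Omega_n$, the following task has no polynomial-size circuits: given $y$ with $(\log n)^{O(1)}$-bit entries and $\mathrm{err}_{n-s}(y)\le1$, find $x$ with at most $n-s/2$ nonzeros and residual at most $n^{\log n}$.*

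PROOF: Let $q$ be the least multiple of $3$ exceeding $(\log n)^{2/\gamma}$, and let $s=\lfloor n/q^{46}\rfloor$. Then $q\le\Lambda\le2q$. It follows that $s'\le s/2$, $n/s'=O(q^{47})$, and $e^\Lambda\ge n^{\log n}$. The construction of Section 6.1 would decide exact cover with circuits of size $n^{O(1)}<\exp(q^\gamma)$. □

## 7 Nonconvex Penalties Are Also Hard

One may try to improve on $\ell_1$ by using a penalty closer to $\ell_0$. We show that for most $\Phi$ the resulting problems are hard, even when the equations are imposed exactly.

### 7.1 Bounded Penalties

Let $\pi:\mathbb R\to[0,1]$ obey $\pi(u)\le C|u|^\kappa$ and $1-\pi(u)\le C|u|^{-\kappa}$ for fixed $C,\kappa>0$. After normalization this includes the capped $\ell_1$, SCAD, and minimax concave penalties with fixed parameters.

**THEOREM 7.1** *Fix $\epsilon\in(0,\frac12)$. Approximating either of*
$$\inf\Bigl\{\sum_i\pi(x_i):\Phi x=y\Bigr\},\qquad\inf_x\Bigl\{\tfrac12\|y-\Phi x\|_2^2+\sum_i\pi(x_i)\Bigr\}$$
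*within an additive $n^{1-\epsilon}$ is hard for most $\Phi$.*

PROOF: Use the parameters from the proof of Corollary 2.3(c), for which $\Lambda\ge n^{\epsilon/4}$ and $s-s'\sim n^{1-\epsilon/2}$. Multiply the vector of Theorem 2.4 by a power of two $\lambda\in[e^{-\Lambda/2},2e^{-\Lambda/2}]$, and call the result $y$. With high probability $\|\Phi^+\|\le C$.

If there is an exact cover, take $x_0$ with at most $n-s$ nonzeros and residual at most $\lambda$. Then $x_0+\Phi^+(y-\Phi x_0)$ solves the equations, and its entries off the support of $x_0$ are $O(\lambda)$. Both infima are at most $n-s+o(1)$.

If there is none, consider any $x$ with residual at most $\sqrt{2n}$. Deleting all but its $n-s'$ largest entries raises the residual to at least $2e^{\Lambda/2}$. So some deleted entry, and hence every retained one, has modulus at least $e^{\Lambda/2}/m$. Thus $\sum\pi(x_i)\ge n-s'-o(1)$. Any other $x$ has $\frac12\|y-\Phi x\|_2^2>n$. Both infima are at least $n-s'-o(1)$.

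The two cases differ by more than $3n^{1-\epsilon}$, so an approximation decides exact cover. □

### 7.2 The $\ell_p$-Penalty

**THEOREM 7.2** *Fix $0<p<1$. Computing $\min\{\|x\|_p^p:\Phi x=y\}$ within an additive $1$ is hard for most $\Phi$.*

In our instances the optimal value is exponentially large. This is therefore a result about exact optimization, and it gives no useful relative gap.

PROOF: Let $q$ be the largest multiple of $3$ not exceeding $n^{p^2/400}$, so that $r\le n^{p^2/130}$. Use Section 3 with $K=\lfloor n^{p/8}\rfloor$ and Section 4 with $D=\lfloor\sqrt n\rfloor$. Then (4.1) holds, $L\ge n^{1/3}$, and
$$r^4K^{-p/2}=o(r^{-2}),\qquad|J|\,n^{-p/5}=o(1).\tag{7.1}$$

By Lemma 4.1 we may take $\Phi$ to be $\Psi$ with its columns $\psi_i$ normalized. Put
$$\mathcal C(x)=\sum_i\bigl(\|\psi_i\|_2/\sqrt n\bigr)^p\,|x_i|^p.$$
This function is subadditive, and with high probability all its weights are $1+O(n^{-1/3})$.

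Let $z$ take the values $2^{n+1},\dots,2^{n+|T|}$ on $T$ and vanish elsewhere. Set $x^*=z+b$ and $y=n^{-1/2}\Psi x^*$. The optimal value is then
$$\mathrm{val}=\min\{\mathcal C(x^*-h):\Psi h=0\}.$$
We record three facts.

First, for $\zeta>0$ and $|u|\le\Delta$,
$$\zeta^p-\min(\zeta^p,\Delta\zeta^{p-1})\le|\zeta-u|^p\le\zeta^p+\Delta\zeta^{p-1}.\tag{7.2}$$
Summed over distinct powers of two $\zeta$, the minima total at most $C_p\Delta^p$.

Second, let $F(c)=\|b_0-H_0c\|_p^p$. The function $|u|^p+|1-u|^p$ is at least $1$ everywhere. It is concave on $[0,1]$, equals $2^{1-p}$ at $\frac12$, and is at least $1+\mathrm{dist}(u,\{0,1\})^p$ outside $[0,1]$. By Lemma 3.1, $\min F=r$ if $\mathcal F$ has an exact cover. Otherwise
$$F(c)\ge r+\kappa_p/r\quad\text{for all }c,\qquad\kappa_p=\min(2^{1-p}-1,\tfrac12).\tag{7.3}$$

Third, put $I=T\cup J$. This set is independent of $G$, and $n-|I|\ge\sqrt n/2$. Each entry of $G_I^+G_{I^{\mathrm c}}$ is conditionally Gaussian, with variance the reciprocal of a $\chi^2_{n-|I|+1}$ variable. With high probability all these entries have modulus at most $n^{-1/5}$. Then
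$$Gg=0\quad\Longrightarrow\quad\|g_I\|_\infty\le n^{-1/5}\|g_{I^{\mathrm c}}\|_1\le n^{-1/5}\|g_{I^{\mathrm c}}\|_p.\tag{7.4}$$

*An exact cover exists.* Take $c$ from Lemma 3.1(a), write $Hc=U\alpha$, and let $h=B\alpha-\Psi^+\Psi B\alpha$. By Lemma 4.2 the second term has cost $o(1)$. Since $\|B\alpha\|_\infty\le n$, (7.2) shows that the cost on $T$ rises by $o(1)$. Hence
$$\mathrm{val}\le\mathcal C(z)+Kr+o(K/r).\tag{7.5}$$

*No exact cover exists.* Let $\Psi h=0$, and let $h^0$ be the orthogonal projection of $h$ onto $\ker\Psi^0$. Lemma 4.2(a) gives $\|h-h^0\|_2\le C\eta\|h^0\|_2$. Since $\eta\le\exp(-n^{1/3})$, it follows that $\mathcal C(h-h^0)=o(1)\,\|h^0\|_\infty^p$.

Write $h^0=B\alpha+g$ as in Lemma 4.2(c), define $c$ by $Hc=U\alpha$, and put $\Gamma=\|g_{I^{\mathrm c}}\|_p^p$. We have $\|\alpha\|_2=\sqrt K\|H_0c\|_2$ and $\|H_0c\|_2^p\le F(c)+3r\le4F(c)$. By (7.1),
$$\|B\alpha\|_\infty^p\le4r^4K^{p/2}F(c)=o(r^{-2})\,KF(c).$$
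By (7.4),
$$\|h_T^0\|_\infty^p\le\|B\alpha\|_\infty^p+n^{-p/5}\Gamma,\qquad\|h^0\|_\infty^p\le\|B\alpha\|_\infty^p+\Gamma.$$

Now add the contributions of $T$, $J$, and $I^{\mathrm c}$, using (7.2) on $T$ and (7.4) on $J$:
$$\begin{aligned}\mathcal C(x^*-h)&\ge\mathcal C(z)-2C_p\|h_T^0\|_\infty^p+\bigl(1-O(n^{-1/3})\bigr)\bigl(KF(c)+\Gamma\bigr)\\&\qquad-2|J|n^{-p/5}\Gamma-\mathcal C(h-h^0)\\&\ge\mathcal C(z)+\bigl(1-o(r^{-2})\bigr)KF(c)+\bigl(1-o(1)\bigr)\Gamma.\end{aligned}$$
The error terms are uniform in $h$ and $\mathcal F$. By (7.3),
$$\mathrm{val}\ge\mathcal C(z)+Kr+\bigl(\kappa_p-o(1)\bigr)K/r.\tag{7.6}$$

The gap between (7.5) and (7.6) tends to infinity. The vector $y$ is affine in the indicator of $\mathcal F$. Rounding its summands to $n$ binary places leaves $O(n)$ bits per entry, and changes the optimal value by $o(1)$ because $\|\Phi^+\|\le C$. A circuit that stores these summands and a threshold in the middle of the gap turns the assumed computation into a decision procedure for exact cover. □

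## 8 Limits of the Method

A heuristic count indicates where the construction must stop. The span of a given set of $n-D$ columns comes within $\delta$ of a fixed $r$-dimensional subspace with probability roughly $\delta^{rD}$. There are $e^{O(n)}$ such sets, so we expect to need
$$rD\log(1/\delta)=O(n).$$
Lemma 4.2 attains this up to a power of $r$. When $D$ is proportional to $n$ and $\delta$ is small, the count allows only bounded $r$, which leaves no room for a hard instance.

Three questions therefore remain open. The first is whether hardness of approximation holds at $k=\rho n$ for some fixed $\rho<1$. The second is whether it holds at sparsity $n-o(n)$ when the sparse coefficient vector is drawn independently of $\Phi$. The third is whether $\ell_0$-minimization with residual exactly zero is hard for most $\Phi$. Our subspace is only almost null, and almost surely no $n$ columns of $\Phi$ satisfy an exact linear relation, so the third question appears to need a different idea.

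## Bibliography

[1] Achlioptas, D.; Coja-Oghlan, A. Algorithmic barriers from phase transitions. *Proc. 49th IEEE Symposium on Foundations of Computer Science* (2008), 793–802.

[2] Amaldi, E.; Kann, V. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.* **209** (1998), 237–260.

[3] Anderson, T. W. *An introduction to multivariate statistical analysis.* 3rd ed. Wiley, Hoboken, N.J., 2003.

[4] Bandeira, A. S.; El Alaoui, A.; Hopkins, S. B.; Schramm, T.; Wein, A. S.; Zadik, I. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *Advances in Neural Information Processing Systems* **35** (2022).

[5] Bandeira, A. S.; Kunisky, D.; Wein, A. S. Computational hardness of certifying bounds on constrained PCA problems. *Proc. Innovations in Theoretical Computer Science* (2020).

[6] Bogdanov, A.; Rosen, A.; Vafa, N. Statistically undetectable backdoors in deep neural networks. Preprint.

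[7] Bruck, J.; Naor, M. The hardness of decoding linear codes with preprocessing. *IEEE Trans. Inform. Theory* **36** (1990), 381–385.

[8] Candès, E. J.; Romberg, J.; Tao, T. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* **59** (2006), 1207–1223.

[9] Chen, Y.; Ge, D.; Wang, M.; Wang, Z.; Ye, Y.; Yin, H. Strong NP-hardness for sparse optimization with concave penalty functions. arXiv:1501.00622.

[10] Davidson, K. R.; Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the geometry of Banach spaces*, Vol. 1, 317–366. North-Holland, Amsterdam, 2001.

[11] Donoho, D. L. For most large underdetermined systems of linear equations the minimal $\ell_1$-norm solution is also the sparsest solution. *Comm. Pure Appl. Math.* **59** (2006), 797–829.

[12] Foster, D.; Karloff, H.; Thaler, J. Variable selection is hard. arXiv:1412.4832.

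[13] Gamarnik, D.; Zadik, I. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* **50** (2022), 880–903.

[14] Gandikota, V.; Ghazi, B.; Grigorescu, E. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM J. Comput.* **47** (2018), 1547–1584.

[15] Garey, M. R.; Johnson, D. S. *Computers and intractability.* Freeman, San Francisco, 1979.

[16] Ge, D.; Jiang, X.; Ye, Y. A note on the complexity of $L_p$ minimization. *Math. Program.* **129** (2011), 285–299.

[17] Gupte, A.; Vafa, N.; Vaikuntanathan, V. Sparse linear regression and lattice problems. *Proc. Theory of Cryptography Conference* (2024).

[18] Guruswami, V.; Vardy, A. Maximum-likelihood decoding of Reed–Solomon codes is NP-hard. *IEEE Trans. Inform. Theory* **51** (2005), 2249–2256.

[19] Lin, H.; Mirrokni, V.; Woodruff, D. P. The condition-number barrier in sparse least squares. arXiv:2608.02588.

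[20] Natarajan, B. K. Sparse approximate solutions to linear systems. *SIAM J. Comput.* **24** (1995), 227–234.

[21] Perry, A.; Wein, A. S.; Bandeira, A. S.; Moitra, A. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* **46** (2018), 2416–2451.

[22] Price, E.; Silwal, S.; Zhou, S. Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354.

[23] Zhang, Y.; Wainwright, M. J.; Jordan, M. I. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.
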